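# A Cover-Time Bound on the Gaussian Approximation of Steady-State Estimation Error in Every Norm

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how long an ergodic Markov chain on $m$ states must be observed before the central limit theorem correctly predicts the error of the sample-frequency estimate of its steady-state probabilities. We assume that the limiting error covariance has rank $m-1$. Let $T$ be the cover time of the weighted undirected graph that links states with a common predecessor. We show that 1) after $N$ observations, the expected error in every norm equals its Gaussian prediction up to a relative error $C\sqrt{T/N}$, with $C$ universal; 2) the observation time needed for the prediction to hold within a factor of two, for all families of rewards, is $T$ up to a factor $O(\log m)$, and is of order $T$ for reversible chains with nonnegative eigenvalues; and 3) for reversible chains, no estimator improves on sample frequencies by more than a fraction $C(T/N)^{1/4}$, in any norm, on average over a family of nearby chains.**

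## I. INTRODUCTION

The steady-state probabilities of an unknown Markov chain are usually estimated by counting visits. Xue and Roy [1] asked how the performance of this estimator depends on the chain's graph. They computed its error covariance and studied the trace through the subdominant eigenvalue. They also pointed to two asymptotic facts: the error becomes Gaussian, and its covariance approaches the Cramér–Rao bound. Once the error is Gaussian, the covariance determines every performance measure, including total variation error and the worst error over a family of rewards. This article is concerned with how much data is needed before such conclusions can be trusted.

Much of the finite-sample literature gives deviation bounds or worst-case rates in terms of a spectral gap [2]–[4], or upper bounds by chaining [5]. Rates of normal approximation are known for one reward [6] and in Wasserstein distance [7]. However, approximations that cover all norms have been costly in high dimension, even for independent uniform samples on $m$ states. In that case, Bentkus's bound over convex sets [8] needs $N\gg m^{7/2}$, and Carter's comparison of experiments [9] needs $N\gg m^2\log^2m$. Smaller samples suffice in particular geometries, such as the Euclidean norm [10] and maxima of coordinates [11].

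The closest earlier work concerns reversible chains. The Ray–Knight theorem [12] relates their occupation times, at special random times, to a Gaussian field. Ding, Lee and Peres [13] used it to show that all visit frequencies become correct within a constant factor at about the cover time. Efficiency of sample frequencies is classical when the chain is fixed and $N\to\infty$ [14].

Here, we show that a single cover time controls the Gaussian approximation in *every* norm, with no reversibility assumption and no further dependence on dimension. For independent uniform samples the requirement is $N\gg m\log m$. The main observation is that the second directional derivatives of a Gaussian-smoothed convex function are nonnegative solutions of the heat equation. They therefore control the third derivatives, much as in Hamilton's gradient estimate [15]. This turns the additive error in Lindeberg's replacement method into a relative one.

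Section II formulates the problem. Section III connects the error covariance to a graph (Section III-A) and states the main results (Section III-B). Section IV applies them to rewards. The theorems are proved in the appendices.

## II. PROBLEM FORMULATION

We describe the estimation problem (Section II-A), and then the performance measures and the graph that we use (Section II-B).

### A. Steady-State Estimation: Overview

Let $X_0,X_1,\dots$ be an irreducible, aperiodic chain on $m\ge2$ states, with transition matrix $D=(d_{ij})$ and steady-state vector $\pi$. Write $\mu_{ij}=\pi_id_{ij}$, and let $e_i$ be the $i$th unit vector. The sample-frequency estimator is
$$p=\frac1N\sum_{k=1}^Ne_{X_k}.$$
Let $COV$ be its error covariance in steady state, and put $\Sigma=\lim_{N\to\infty}N\cdot COV$. We write $Z$ for a centered Gaussian vector with covariance $\Sigma$. The chain is **nondegenerate** if $\Sigma$ has the largest possible rank, $m-1$.

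Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

### B. Performance Measures and the Sibling Graph

We measure error by $E\|p-\pi\|$, where $\|\cdot\|$ is any seminorm on $\mathbf R^m$. We also use the one-sided measure $E\sup_{r\in\mathcal R}r^T(p-\pi)$, where $\mathcal R$ is a bounded set of reward vectors containing $0$. Its Gaussian prediction is $W(\mathcal R)/\sqrt N$, where $W(\mathcal R)=E\sup_{r\in\mathcal R}r^TZ$.

The **onset time** $N^*$ is the least positive integer such that
$$\tfrac12W(\mathcal R)\le\sqrt N\,E\sup_{r\in\mathcal R}r^T(p-\pi)\le2W(\mathcal R)\tag{1}$$
for all $N\ge N^*$, all initial states, and all such $\mathcal R$.

The **sibling graph** is the undirected graph on the states, with loops, whose edge weights are
$$a_{jk}=\sum_i\pi_id_{ij}d_{ik}.$$
The random walk on it is Fill's multiplicative reversibilization $D^*D$ [16], where $D^*$ is the time reversal of $D$. Let $T$ be the expected time for this walk to visit every state, from the worst start. Let $R_{ij}$ be its commute time between $i$ and $j$, and put $H=\max R_{ij}$. Since $\sum_{j,k}a_{jk}=1$, $R_{ij}$ is also the effective resistance. Matthews' bound [17] gives $T\le(1+\ln m)H$.

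## III. GRAPHICAL RESULTS ON GAUSSIAN ACCURACY

### A. Covariance Analysis

Define
$$g(i)=\sum_{k\ge0}\big((D^T)^ke_i-\pi\big),\qquad \bar g(i)=\sum_jd_{ij}g(j),\qquad \xi_{ij}=g(j)-\bar g(i).$$
These vectors lie in $V=\{v:\sum_iv_i=0\}$. They satisfy $g(i)-\bar g(i)=e_i-\pi$ and $\sum_i\pi_ig(i)=0$. This gives the usual martingale decomposition
$$N(p-\pi)=M_N+\bar g(X_0)-\bar g(X_N),\qquad M_N=\sum_{k=1}^N\xi_{X_{k-1}X_k},\tag{2}$$
and hence $\Sigma=\sum\mu_{ij}\xi_{ij}\xi_{ij}^T$.

For a reward $r$, the function $f_i=r^Tg(i)$ solves $(I-D)f=r-(\pi^Tr)\vec1$. Every $f$ of $\pi$-mean zero arises in this way. We have $r^T\Sigma r=\mathcal E(f)$, where
$$\begin{aligned}\mathcal E(f)&=\sum_{i,j}\mu_{ij}\big(f_j-(Df)_i\big)^2=\frac12\sum_{j,k}a_{jk}(f_j-f_k)^2\\&=2\big(f,(I-D)f\big)_\pi-\big((I-D)f,(I-D)f\big)_\pi\end{aligned}\tag{3}$$
and $(\cdot,\cdot)_\pi$ is the inner product of $L^2(\pi)$. Thus *the chain is nondegenerate exactly when the sibling graph is connected*. We assume this from now on.

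Give $V$ the inner product $\langle u,v\rangle=u^T\Sigma^+v$, with length $|\cdot|$. Then $Z$ is standard Gaussian on $V$. The map $v\mapsto\langle g(\cdot),v\rangle$ is an isometry from $V$ onto the functions modulo constants, equipped with $\mathcal E$. Therefore
$$\sum_{i,j}\mu_{ij}\langle\xi_{ij},v\rangle\,\xi_{ij}=v,\qquad |g(i)-g(j)|^2=R_{ij}.\tag{4}$$
Put $\Gamma=E\max_i\langle g(i),Z\rangle$.

We use two published theorems. For a metric $d$ on the states, let
$$\gamma_2(d)=\inf\max_i\sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(i).$$
The infimum is over nested partitions with one cell at level $0$ and at most $2^{2^l}$ cells at level $l$, and $A_l(i)$ is the cell containing $i$. The majorizing measure theorem [18] states that the expected maximum of a centered Gaussian vector is comparable to $\gamma_2$ of its $L^2$ metric. Theorem 1.9 of [13] states that the cover time of a reversible chain is comparable to $\gamma_2^2$ of the square root of its commute times. Together they give
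$$\Gamma\asymp\gamma_2(\sqrt R)\asymp\sqrt T.\tag{5}$$

For any seminorm, write $w=E\|Z\|$. Conditioning on one coordinate of $Z$, and restricting the maximum in $\Gamma$ to two states, give respectively
$$\|v\|\le2w|v|\quad(v\in V),\qquad |g(i)-g(j)|\le3\Gamma.\tag{6}$$

Finally, let $\kappa_{ij}$ be the commute time of the original chain between $i\ne j$. Starting at $i$, the probability of reaching $j$ before returning is $1/(\pi_i\kappa_{ij})$ [17, Ch. 2]. So for $r=e_i/\pi_i-e_j/\pi_j$, the function $f$ is, up to an additive constant, $\kappa_{ij}$ times the probability of hitting $i$ before $j$. By (3),
$$\operatorname{Var}\Big(\frac{Z_i}{\pi_i}-\frac{Z_j}{\pi_j}\Big)=2\kappa_{ij}-\frac1{\pi_i}-\frac1{\pi_j},\qquad \frac1{\pi_i}\le\kappa_{ij}\le2R_{ij}.\tag{7}$$
The last inequality follows from $R_{ij}\ge\kappa_{ij}^2/\mathcal E(f)$. Since $\kappa_{ij}\ge2$, we also have $\Gamma\ge1/3$.

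### B. Main Results

Our first theorem applies to every nondegenerate chain.

**Theorem 1:** *Consider a nondegenerate ergodic chain, with any initial distribution. Let $\|\cdot\|$ be a seminorm, and let $F$ be a convex function with $|F(u)-F(v)|\le\|u-v\|$. Then, for every $N\ge1$,*
$$\Big|EF\big(\sqrt N(p-\pi)\big)-EF(Z)\Big|\le C\sqrt{\frac TN}\;E\|Z\|.$$
*In particular, $E\|p-\pi\|$ differs from $E\|Z\|/\sqrt N$ by a relative error of at most $C\sqrt{T/N}$.*

Nondegeneracy cannot be dropped. Without it, some nonconstant reward has $r^TZ=0$, while the boundary term in (2) still produces an error.

The parameter $T$ is often easy to read from the graph. If $d_{ii}\ge1/2$ for all $i$, then (3) places $\mathcal E(f)$ between $(f,(I-D)f)_\pi$ and twice that quantity. So $T$ is comparable to the cover time of $(D+D^*)/2$, the chain obtained by ignoring the directions of the flows $\mu_{ij}$. For a lazy walk on a bounded-degree expander, this is of order $m\log m$.

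The next theorem shows that the sibling graph also gives a lower bound, chain by chain.

**Theorem 2:** *Every nondegenerate ergodic chain satisfies*
$$\frac{cT}{1+\ln m}\le cH\le N^*\le CT.$$
*If the chain is also reversible with nonnegative eigenvalues, then $N^*\asymp T$.*

We next give a finite-sample form of Cramér–Rao optimality. Some averaging over chains is needed, since a constant estimator is perfect for one chain.

**Theorem 3:** *Consider a nondegenerate reversible ergodic chain, a fixed initial state, and $N\ge CT$. Put $\eta=(T/N)^{1/4}$. There is a random reversible transition matrix $D'$, with the same graph as $D$ and steady-state vector $\pi'$, such that*
$$E\max_{d_{ij}>0}\big|\ln(d'_{ij}/d_{ij})\big|\le C\eta,$$
*and the following holds. If $X_0,\dots,X_N$ is generated by $D'$, then for every seminorm and every estimator $\hat\pi$,*
$$\sqrt N\,E\|\hat\pi-\pi'\|\ge(1-C\eta)E\|Z\|,\qquad \sqrt N\,E\|p-\pi'\|\le(1+C\eta)E\|Z\|.$$
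*Here $Z$ is the Gaussian vector of $D$.*

The law of $D'$ does not depend on the seminorm. The competing estimator may depend on $D$, on this law, and on the seminorm.

*Remark:* We do not know whether Theorem 3 holds without reversibility. We also leave open the logarithmic gap in the general case of Theorem 2.

## IV. APPLICATION: SIMULTANEOUS REWARD ESTIMATION

A reward $r$ has steady-state average $r^T\pi$ and sample average $r^Tp$. In [1], the largest error variance over normalized rewards is found for symmetric chains. When many rewards are evaluated on one trajectory, or one is selected after seeing the data, the supremum belongs inside the expectation.

**Corollary 1:** *For a nondegenerate ergodic chain, any initial distribution, and any bounded $\mathcal R$ containing $0$,*
$$\Big|\sqrt N\,E\sup_{r\in\mathcal R}r^T(p-\pi)-W(\mathcal R)\Big|\le C\sqrt{T/N}\;W(\mathcal R).$$

*Proof:* Apply Theorem 1 to $F(v)=\sup_{r\in\mathcal R}r^Tv$ and $\|v\|=\sup_{r\in\mathcal R}|r^Tv|$. Since $\|v\|\le F(v)+F(-v)$, we have $E\|Z\|\le2W(\mathcal R)$. ∎

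The relative accuracy does not depend on the number of rewards or on their sizes. Gaussian confidence regions of any symmetric convex shape are also approximately valid, after a slight enlargement.

**Corollary 2:** *In the setting of Theorem 1, suppose $w=E\|Z\|>0$. For $a\ge0$ and $h>0$,*
$$P\big(\sqrt N\|p-\pi\|>a+hw\big)\le P(\|Z\|>a)+\frac Ch\sqrt{\frac TN}.$$
*The same holds with $\sqrt N(p-\pi)$ and $Z$ interchanged.*

*Proof:* Apply Theorem 1 to $(\|v\|-a)_+$ and to $(\|v\|-a-hw)_+$. Their difference, divided by $hw$, lies between the indicators of $\{\|v\|>a+hw\}$ and $\{\|v\|>a\}$. ∎

## APPENDIX A: PROOF OF THEOREM 1

We freely use Sudakov's minoration, the Sudakov–Fernique comparison, and Gaussian concentration [18], [19]. We may assume $w>0$, since otherwise $F$ is constant on $V$.

**Lemma 1:** *There is $b$ with $3\Gamma\le b\le C\Gamma$ such that $|\xi_{ij}|\le b$ for all $i,j$, and*
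$$\sum_{\xi_{ij}\ne0}\mu_{ij}|\xi_{ij}|^2e^{-b^2/|\xi_{ij}|^2}\le1.$$

*Proof:* We have $|\xi_{ij}|\le3\Gamma$ and $E\max\langle\xi_{ij},Z\rangle\le2\Gamma$. Consider the vectors with $a<|\xi_{ij}|\le2a$. By Sudakov's minoration, they are covered by at most $e^{C\Gamma^2/a^2}$ balls of radius $a/2$, centered at such vectors.

If $u$ is the direction of a center, then $\langle\xi_{ij},u\rangle\ge|\xi_{ij}|/4$ for the vectors in its ball. By (4), these contribute at most $16$ to $\sum\mu_{ij}|\xi_{ij}|^2$. The sum in the lemma is therefore at most
$$\sum_{a=3\Gamma2^{-l},\ l\ge1}16\exp\big((C\Gamma^2-b^2/4)/a^2\big).$$
This is at most $1$ when $b/\Gamma$ is a large constant. ∎

Put $F_t(z)=EF(z+\sqrt tZ)$, and let $\Delta$ be the Laplacian of $V$. The function $\sigma\mapsto F_{\sigma^2}(z)$ is convex and $w$-Lipschitz, with derivative $\sigma\Delta F_{\sigma^2}(z)$. Hence
$$q_t(z):=\frac{\sqrt t\,\Delta F_t(z)}w\in[0,1],\qquad q_t(z)\le\frac{F_{4t}(z)-F_t(z)}{w\sqrt t}.\tag{8}$$
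Let $Y_s$ be the compound Poisson process, started at $0$, that jumps by $\xi_{ij}$ at rate $\mu_{ij}$. Its generator is
$$\mathcal A\psi(z)=\sum\mu_{ij}\big(\psi(z+\xi_{ij})-\psi(z)\big).$$
The next lemma is the main step.

**Lemma 2:** *For $t\ge b^2$, at every point of $V$,*
$$\big|\mathcal AF_t-\tfrac12\Delta F_t\big|\le\frac{Cbw}t\sqrt{q_t},\qquad 0\le\mathcal AF_t\le\frac{Cw}{\sqrt t}\sqrt{q_t}.$$

*Proof:* Let $\varphi$ be the standard normal density. We first claim that for $B,\lambda\ge1$, $0\le\zeta\le1/B$ and real $y$,
$$|\varphi(y-\zeta)-\varphi(y)|\le C\zeta B\big(\lambda\varphi(y)+\lambda^{-1}e^{-B^2}\big).\tag{9}$$
Write $|y|=Bk$. By the mean value theorem, the left side is at most
$$\zeta(|y|+1)e^{\zeta|y|}\varphi(y)\le\zeta Be^{2k}\varphi(y).$$
This suffices if $k\le2$. If $k>2$, use $e^{2k}\le\lambda+e^{4k}/\lambda$ and $4k-B^2k^2/2\le16-B^2$. This proves (9).

Fix $z$ and a nonzero jump $\xi_{ij}=au$, with $a>0$ and $|u|=1$. Smooth $F$ first in the directions orthogonal to $u$. Along the line $z+\mathbf Ru$, the result is convex and $\|u\|$-Lipschitz. Its second derivative is thus a nonnegative measure $\nu$, of mass at most $2\|u\|\le4w$. Smoothing in the remaining direction gives
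$$h(x):=\partial_u^2F_t(z+xu)=\frac1{\sqrt t}\int\varphi\Big(\frac{y-x}{\sqrt t}\Big)\nu(dy).$$
For $0\le x\le a$, apply (9) with $B=b/a$ and $\zeta=x/\sqrt t$:
$$|h(x)-h(0)|\le\frac{Cb}{\sqrt t}\Big(\lambda h(0)+\frac w{\lambda\sqrt t}e^{-b^2/a^2}\Big).$$

Taylor's formula reads
$$F_t(z+au)-F_t(z)=a\,\partial_uF_t(z)+\tfrac12a^2h(0)+\int_0^a(a-x)\big(h(x)-h(0)\big)dx.$$
Sum over the jumps with weights $\mu_{ij}$. The linear terms cancel. By (4), the terms $a^2h(0)$ sum to $\Delta F_t(z)$. Lemma 1 now gives
$$\big|\mathcal AF_t-\tfrac12\Delta F_t\big|\le\frac{Cbw}t\big(\lambda q_t+\lambda^{-1}\big).$$
Take $\lambda=q_t^{-1/2}$, or let $\lambda\to\infty$ if $q_t=0$. The second assertion follows from Jensen's inequality, (8), and $b\le\sqrt t$. ∎

We next construct the chain and $Y$ together. Give each state $i$ an independent Poisson process on $[0,\infty)$ of rate $\pi_i$, whose points carry independent marks $j$ with law $d_{ij}$. Give it also a clock $L_i$, initially $0$. While the chain is at $i$, only this clock advances, at speed $1/\pi_i$. When it reaches a point, the chain takes a step to the mark, which may be $i$ itself.

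This is the original chain, with steps at the times of a rate-one Poisson process. Let $\ell_i$ be the reading of $L_i$ at the $n$th step. Let $Y^i_s$ be the sum of $\xi_{ij}$ over the points of process $i$ in $[0,s]$. Then
$$M_n=\sum_iY^i_{\ell_i},\qquad Y_s=\sum_iY^i_s.\tag{10}$$
By the strong Markov property, applied at each step, the unused parts of the Poisson processes are fresh independent copies.

The following is a chaining bound for local times, of the kind used in [20], [21]. We prove the form that we need.

**Lemma 3:** *For any initial state, $n\ge1$ and $u\ge1$,*
$$P\big(\max_i|\sqrt{\ell_i}-\sqrt n|>Cub\big)\le Ce^{-u^2}.$$

*Proof:* Let $S_k$ be a sum of $k$ independent unit exponentials. Chernoff's bound and the inequality $x-1-\ln x\ge(\sqrt x-1)^2$ give
$$P\big(\pm(\sqrt{S_k}-\sqrt k)\ge u\big)\le e^{-u^2}.\tag{11}$$
Let $\tau_i(s)$ be the first time at which $L_i=s^2$, with $\tau_i(s)=0$ for $s\le0$.

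Fix $i\ne j$ and $s>0$, and put $d=\sqrt{\kappa_{ij}}$. Watched only on $\{i,j\}$, the chain alternates between runs at $i$ and runs at $j$. The clock advances during these runs are independent exponentials of mean $d^2$.

Let $J$ be the index of the $i$-run containing $\tau_i(s)$. By (11), $|\sqrt J-s/d|\le u+1$ and $\sqrt J\ge s/d-u$, except with probability $2e^{-u^2}$. The number of earlier $j$-runs is $J$ or $J-1$, and is independent of their lengths. Using (11) once more gives $|\sqrt{L_j(\tau_i(s))}-s|<3ud$, except with total probability $4e^{-u^2}$. Hence
$$P\big(\tau_j(s-3ud)\le\tau_i(s)\le\tau_j(s+3ud)\big)\ge1-4e^{-u^2}.\tag{12}$$
This is trivially true for $s\le0$.

By (5) and (7), $\gamma_2(\sqrt\kappa)\le Cb$. Take nested partitions attaining this bound, and choose a representative in each cell. Let $o$ represent the root. Starting from $s$ at the root, define upper and lower thresholds by adding or subtracting $6u2^{l/2}\operatorname{diam}A$ when passing from a level-$l$ cell $A$ to a child.

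Apply (12), with parameter $2u2^{l/2}$, to both thresholds on every such link. The total failure probability is at most $\sum_l8\cdot2^{2^{l+1}}e^{-4u^22^l}\le Ce^{-u^2}$. Outside this event, with $a=Cub\ge u$,
$$\tau_i(s-a)\le\tau_o(s)\le\tau_i(s+a)\quad\text{for all }i.$$
So whenever one $\sqrt{L_i}$ has reached $s+a$, all have reached $s-a$.

Use this for $s=\sqrt n\pm2a$. The weighted average $\sum\pi_i\ell_i$ has the law of $S_n$, so its square root differs from $\sqrt n$ by less than $a$, except with probability $2e^{-u^2}$. On these events every $\sqrt{\ell_i}$ is within $3a$ of $\sqrt n$. ∎

*Proof of Theorem 1:* We replace chain steps by Poisson jumps, and Poisson jumps by Gaussian noise. We bound the resulting error in terms of itself, as in Bolthausen's method [22].

With $Y$ independent of the chain, put $\phi(k,s,t)=EF_t(M_k+Y_s)$ and
$$\delta=\delta(k_0,s_0)=\frac1w\sup\big|\phi(k,s,t)-F_{k+s+t}(0)\big|.$$
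The supremum is over $k\le k_0$, finite $s\le s_0$, and $t\ge0$. We claim that
$$\delta\le Cb\quad\text{if $\delta<\infty$ and either $k_0=0$ or $s_0=\infty$.}\tag{13}$$

*Step 1: average curvature.* Fix a total time $S\ge b^2$, and put
$$\rho(t)=(\delta/\sqrt t)^{1/2}+(t/S)^{1/4}.$$
Suppose $S'=k+s+t\ge S$. By (8),
$$Eq_t(M_k+Y_s)\le\frac{2\delta+\sqrt{S'+3t}-\sqrt{S'}}{\sqrt t}\le2\rho(t)^2.\tag{14}$$

*Step 2: Poisson jumps to Gaussian noise.* Let $t\ge b^2$ and $k+s+t=S$. The derivative of $\phi(k,s+t-\tau,\tau)$ in $\tau$ is $E(\frac12\Delta-\mathcal A)F_\tau(M_k+Y_{s+t-\tau})$. Lemma 2 and (14) give
$$|\phi(k,s,t)-\phi(k,0,s+t)|\le Cbw\int_t^{s+t}\rho(\tau)\frac{d\tau}\tau.\tag{15}$$

*Step 3: chain steps to Poisson jumps.* This step is needed only when $s_0=\infty$. Let $t\ge b^2$, $1\le n\le t$, $k+n\le k_0$ and $k+n+t=S$. We show that
$$|\phi(k+n,0,t)-\phi(k,n,t)|\le Cbw\,\rho(t).\tag{16}$$

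After $k$ steps, generate the next $n$ steps by construction (10), using fresh Poisson processes. The resulting $Y$ is independent of the first $k$ steps. Put
$$U=\max(n,\max_i\ell_i),\qquad Q=U-\min(n,\min_i\ell_i).$$
Since $n\le t$ and $b^2\le t$, Lemma 3 gives $P(Q>Cu^2b\sqrt t)\le Ce^{-u^2}$. Therefore
$$\int_0^\infty P(Q>s)^{1/2}ds\le Cb\sqrt t.\tag{17}$$
We compare both terms in (16) with $\Lambda=EF_t(M_k+Y_U)$.

First, $U$ is a stopping time for the filtration generated by the first $k$ steps and all the Poisson processes on $[0,s]$. Indeed, $U\le s$ exactly when $s\ge n$ and the $n$ steps use only points in $[0,s]$. Dynkin's formula gives
$$\Lambda-\phi(k,n,t)=\int_n^\infty E\big[\mathbf 1_{\{U>s\}}\mathcal AF_t(M_k+Y_s)\big]ds.\tag{18}$$

Second, condition on everything used in the first $k+n$ steps. Then $M_k+Y_U-M_{k+n}$ is a sum of independent centered processes, one for each state $i$, run for times $U-\ell_i\in[0,Q]$. By Jensen's inequality, shortening all these times to $0$ cannot increase the expectation of $F_t$, and lengthening them to $Q$ cannot decrease it. Hence, with $Y'$ an independent copy of $Y$,
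$$0\le\Lambda-\phi(k+n,0,t)\le\int_0^\infty E\big[\mathbf 1_{\{Q>s\}}\mathcal AF_t(M_{k+n}+Y'_s)\big]ds.\tag{19}$$

In both integrals the total time is at least $S$, so (14) applies. Also $U-n\le Q$. Lemma 2, the Cauchy–Schwarz inequality and (17) bound each integral by $Cbw\rho(t)$. This proves (16).

*Step 4: summation.* Start from any triple $(k,s,t)$ in the supremum. If $t<b^2$, raising $t$ to $b^2$ changes each of $\phi(k,s,t)$ and $F_{k+s+t}(0)$ by at most $bw$. So assume $t\ge b^2$, and set $S=k+s+t$.

Remove $s$ by (15). Then repeatedly take $n=\min(k,\lfloor t\rfloor)$, and apply (16) followed by (15), until $k=0$. Since $b\ge1$, every round except the last multiplies $t$ by at least $3/2$. The integrals of $\rho(\tau)/\tau$ and the sum of the values $\rho(t)$ are therefore both at most $C(\sqrt{\delta/b}+1)$. We obtain
$$\delta\le Cb+C\sqrt{b\delta},$$
which proves (13).

For finite $s_0$, $\delta(0,s_0)$ is finite because $F$ is Lipschitz. So (13) gives $\delta(0,\infty)\le Cb$. Next,
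$$\delta(N,\infty)\le\delta(0,\infty)+\sqrt N+\max_{k\le N}E\|M_k\|/w<\infty,$$
so (13) gives $\delta(N,\infty)\le Cb$. In particular,
$$|EF(M_N)-EF(\sqrt NZ)|\le Cbw.$$
By (6), the boundary term in (2) has seminorm at most $2bw$. Apply these bounds to the convex function $\sqrt NF(\cdot/\sqrt N)$, which has the same Lipschitz property. Divide by $\sqrt N$ and use (5). ∎

## APPENDIX B: PROOF OF THEOREM 2

Corollary 1 gives $N^*\le CT$, and the first inequality is Matthews' bound. For the remaining claims, note that (1) also holds in steady state, by averaging over initial states.

*Rare states.* Take $\mathcal R=\{0,\pm e_i/\pi_i\}$. In steady state, $E|p_i/\pi_i-1|\le2$, so $W(\mathcal R)\le4\sqrt{N^*}$. If $N\pi_i\le1/2$, then
$$E|p_i/\pi_i-1|\ge2P(p_i=0)\ge1.$$
For $N=100N^*$, this and (1) would give $10\sqrt{N^*}\le8\sqrt{N^*}$. Hence $1/\pi_i\le200N^*$.

*Commute times of the chain.* Take $\mathcal R=\{0,\pm r\}$ with $r=e_i/\pi_i-e_j/\pi_j$. Again the steady-state error is at most $2$, so $\operatorname{Var}(r^TZ)\le CN^*$. By (7), $\kappa:=\max\kappa_{ij}\le CN^*$.

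*Commute times of the sibling graph.* Let $f$ have $\pi$-mean zero and $\mathcal E(f)=1$. Put $r=(I-D)f$ and $h=Df$. By (2), and by (1) for $\{0,\pm r\}$,
$$|h_i-(D^Nh)_i|=\big|E_i[Nr^T(p-\pi)]\big|\le2\sqrt N\qquad(N\ge N^*).$$
Solve $(I-D)\psi=h$. The difference $\psi_i-\psi_j$ is the expected sum of $h$ along a path from $i$ before it hits $j$. It is therefore at most $\kappa\|h\|_\infty$. By telescoping, any sum of consecutive terms $(D^Nh)_i$ has absolute value at most $\kappa\|h\|_\infty$.

Average the last display over $n=\lceil2\kappa\rceil$ consecutive values of $N$, starting at $N^*$. This gives
$$\|h\|_\infty\le\tfrac12\|h\|_\infty+2\sqrt{N^*+n},$$
so $\|h\|_\infty\le C\sqrt{N^*}$. By (3), $\sum_i\mu_{ij}(f_j-h_i)^2\le1$. Hence
$$|f_j|\le\|h\|_\infty+\pi_j^{-1/2}\le C\sqrt{N^*}.$$
Since $R_{ij}$ is the supremum of $(f_i-f_j)^2$ over such $f$, we conclude that $H\le CN^*$.

*The reversible case.* Take $\mathcal R=\{0\}\cup\{-e_i/\pi_i:1\le i\le m\}$. Because $p\ge0$, the supremum in (1) is at most $1$. Thus $W(\mathcal R)\le2\sqrt{N^*}$. For $r=e_i/\pi_i-e_j/\pi_j$, nonnegativity of the eigenvalues gives
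$$r^T\Sigma r=\big(r,(I+D)(I-D)^{-1}r\big)_\pi\ge\big(r,(I-D^2)^{-1}r\big)_\pi=R_{ij},$$
where the inverses act on functions of mean zero. The Sudakov–Fernique comparison yields $W(\mathcal R)\ge\Gamma$. By (5), $N^*\ge cT$. ∎

## APPENDIX C: PROOF OF THEOREM 3

We first prove an information inequality for seminorms. For constant $\lambda$, it is a convex comparison of the type studied by Hargé [23]. We use Eldan's stochastic localization [24] to allow $\lambda$ to vary.

**Lemma 4:** *Let $\theta$ have density $e^{-\Psi}$ on $V$, where $\Psi$ is smooth and strongly convex with bounded Hessian. Suppose $\nabla^2\Psi(v)\preceq\lambda(v)I$ and $\lambda(v)\ge N$ for all $v$. Then, for every $a\in\mathbf R^m$,*
$$E\|\theta-a\|\ge\frac w{\sqrt N}\Big(2-\frac{E\lambda(\theta)}N\Big).$$

*Proof:* We may assume $E\lambda(\theta)<\infty$. Observe $s\theta+B_s$, where $B$ is an independent Brownian motion on $V$. Given the observations up to time $s$, let $z_s$ and $K_s$ be the conditional mean and covariance of $\theta$, and let $\lambda_s$ be the conditional mean of $\lambda(\theta)$. The filtering equation is $dz_s=K_s\,d\tilde B_s$, for a Brownian motion $\tilde B$. Also $z_s\to\theta$ in $L^2$.

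The conditional density has negative log-Hessian $\nabla^2\Psi+sI$. The Cramér–Rao inequality says that a covariance dominates the inverse of the mean negative log-Hessian. Thus $K_s\succeq(\lambda_s+s)^{-1}I$.

Take $F(v)=\|v-a\|$ and $t=1/(N+s)$. By Itô's formula and convexity, the drift of $F_t(z_s)$ is at least
$$\tfrac12\big((\lambda_s+s)^{-2}-t^2\big)\Delta F_t\ge-t^3(\lambda_s-N)\Delta F_t\ge-wt^{5/2}(\lambda_s-N).$$
The last step uses (8). Integrating over $s\ge0$ gives
$$EF(\theta)\ge F_{1/N}(z_0)-\tfrac23wN^{-3/2}\big(E\lambda(\theta)-N\big).$$
Finally, $F_{1/N}(z_0)\ge w/\sqrt N$, by symmetry of $Z$ and the triangle inequality. ∎

From now on the chain is reversible, so $\mu_{ij}=\mu_{ji}$. For $v\in V$ and an array $\psi$, define
$$[v]_{ij}=\langle g(i)+g(j),v\rangle,\qquad \mathcal L\psi=\sum_{i,j}\mu_{ij}\psi_{ij}\xi_{ij}.$$
The map $\mathcal L$ annihilates arrays that depend only on $i$. By (4) and the symmetry of $\mu$,
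$$\mathcal L[v]=v,\qquad \mathcal L\psi=\sum_{i,j}\mu_{ij}\psi_{ij}(e_i-\pi)\quad\text{for symmetric }\psi.\tag{20}$$
Products of arrays are entrywise. For a random vector, write $|||\cdot|||=(E\|\cdot\|^2)^{1/2}$.

Since $\sum\pi_ig(i)=0$, we have $E\max_i|\langle g(i),Z\rangle|\le2\Gamma$ and $|g(i)|\le3\Gamma$. Gaussian concentration and (6) then give
$$P\big(\max_i|\langle g(i),Z\rangle|>(2+3u)\Gamma\big)\le e^{-u^2/2},\qquad |||Z|||\le Cw.\tag{21}$$

**Lemma 5:** *For independent copies $Z^{(1)},\dots,Z^{(k)}$ of $Z$,*
$$|||\mathcal L([Z^{(1)}]\cdots[Z^{(k)}])|||\le Ck(C\Gamma)^{k-1}w.$$

*Proof:* Write $[v]_{ij}=\langle g(i)+\bar g(i),v\rangle+\langle\xi_{ij},v\rangle$. Replace the factors by their first summands, one at a time. The final product depends only on $i$, so $\mathcal L$ annihilates it.

The $l$th difference has the form $\psi_{ij}\langle\xi_{ij},Z^{(l)}\rangle$, where $\psi$ is independent of $Z^{(l)}$. By (21) and independence, $(E\max|\psi_{ij}|^2)^{1/2}\le(C\Gamma)^{k-1}$. By (4), the image of this difference under $\mathcal L$ is $AZ^{(l)}$, for an operator $A$ on $V$ of norm at most $\max|\psi_{ij}|$.

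Given $\psi$, this image is Gaussian with covariance at most $\max|\psi_{ij}|^2I$. Its conditional $|||\cdot|||$-norm is therefore at most $Cw\max|\psi_{ij}|$. Summing over $l$ proves the lemma. ∎

*The random chain.* Put
$$\epsilon=\Gamma/\sqrt N\le1,\qquad \beta=\epsilon^{-1/4}N^{-1/2},\qquad \alpha=\beta\Gamma=\epsilon^{3/4}.$$
By (5), $\sqrt\epsilon\asymp\eta$. Let $\theta=\beta Z$, and define
$$\Phi_{ij}=\exp\big([\theta]_{ij}-\tfrac12\operatorname{Var}[\theta]_{ij}\big),\qquad \mu'_{ij}=\mu_{ij}\Phi_{ij}/\mathcal N,$$
where $\mathcal N$ makes the $\mu'_{ij}$ sum to one. These symmetric flows define a reversible chain $D'$ with the same graph as $D$. Primes denote quantities belonging to this chain.

Let $\omega=\max|\ln\Phi_{ij}|$. By (21),
$$E(e^{4\omega}-1)^2\le C\alpha^2.\tag{22}$$
Since $|\ln(d'_{ij}/d_{ij})|\le2\omega$, the first assertion of the theorem follows.

We also have $\mathcal E(f)=\min_h\sum\mu_{ij}(f_j-h_i)^2$. Hence $e^{-2\omega}\mathcal E\le\mathcal E'\le e^{2\omega}\mathcal E$, and the Sudakov–Fernique comparison gives $\Gamma'\le e^\omega\Gamma$.

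*Linearizing the target.* The Hermite expansion and the standard Gaussian decoupling identity [25] give
$$\Phi=\sum_{k\ge0}\frac{\beta^kk^{k/2}}{k!}\,E\Big[[Z^{(1)}]\cdots[Z^{(k)}]\ \Big|\ k^{-1/2}\sum_lZ^{(l)}=Z\Big],$$
where the term $k=0$ is $1$. Entrywise, the identity says that the conditional expectation is $k^{-k/2}$ times the $k$th Wick power of $[Z]_{ij}$.

Let $\tilde Z$ be a further independent copy of $Z$. Jensen's inequality, (20) and Lemma 5 give
$$|||\mathcal L\Phi-\theta|||\le C\alpha\beta w,\qquad |||\mathcal L(\Phi[\tilde Z])-\tilde Z|||\le C\alpha w.\tag{23}$$
Here we used $\alpha\le1$ and the convergence of $\sum_k(k+1)k^{k/2}C^k/k!$.

By (20), $\pi'-\pi=\mathcal L\Phi/\mathcal N$. Since $|\ln\mathcal N|\le\omega$, (22), (23) and the Cauchy–Schwarz inequality yield
$$E\|\pi'-\pi-\theta\|\le C\alpha\beta w=C\sqrt\epsilon\,w/\sqrt N.\tag{24}$$

*The lower bound.* In each row, $d'_{ij}$ is proportional to $e^{\langle g(j),\theta\rangle}$ times a weight that does not depend on $\theta$. Let $N_i$ count the visits to $i$ at times $0,\dots,N-1$. The negative log-Hessian of the posterior of $\theta$, in a direction $v$, is
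$$\beta^{-2}|v|^2+\sum_iN_i\operatorname{Var}_{j\sim d'_{i\cdot}}\langle g(j),v\rangle.$$
For fixed data this form is bounded and uniformly positive. Because $\mathcal E'\le e^{2\omega}\mathcal E$, it is at most $\lambda|v|^2$, where
$$\lambda=\beta^{-2}+e^{2\omega}\max_iN_i/\pi'_i\ge N.$$

By (6), (7) and the Sudakov–Fernique comparison, $E\max_i|Z'_i|/\pi'_i\le4\Gamma'$ and $1/\pi'_i\le C\Gamma'^2$. Apply Theorem 1 to $D'$ with the norm $\max_i|v_i|/\pi'_i$, and use $N_i\le Np_i+1$. We find
$$E\big[\max_iN_i/\pi'_i\ \big|\ \theta\big]\le N(1+Ce^{2\omega}\epsilon).$$
Since $\beta^{-2}=N\sqrt\epsilon$, (22) gives $E\lambda\le N(1+C\sqrt\epsilon)$.

Now apply Lemma 4 to the posterior, with $a=\hat\pi-\pi$, and average over the data. Together with (24), this proves the lower bound.

*The upper bound.* Let $w'=E[\|Z'\|\mid\theta]$. By (20) for the chain $D'$,
$$Z'=\sum_{i,j}\mu'_{ij}(f_i+f_j)(e_i-\pi'),$$
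where $f$ is a Gaussian function, modulo constants, with density proportional to $e^{-\mathcal E'(f)/2}$. Its covariance is at most $e^{2\omega}$ times that of $\langle g(\cdot),\tilde Z\rangle$. Also,
$$\sum_{i,j}\mu'_{ij}[\tilde Z]_{ij}(e_i-\pi')=\frac1{\mathcal N}\Big(\mathcal L(\Phi[\tilde Z])-\Big(\sum_{i,j}\mu'_{ij}[\tilde Z]_{ij}\Big)\mathcal L\Phi\Big).$$
It follows that $w'\le e^{2\omega}(w+\zeta)$, where
$$\zeta=E\big[\|\mathcal L(\Phi[\tilde Z])-\tilde Z\|\ \big|\ \theta\big]+4\Gamma\|\mathcal L\Phi\|.$$
By (23), $(E\zeta^2)^{1/2}\le C\alpha w$. Theorem 1 for $D'$ and (22) now give
$$\sqrt N\,E\|p-\pi'\|\le E\big[(1+Ce^\omega\epsilon)\,e^{2\omega}(w+\zeta)\big]\le(1+C\alpha)w.$$
Since $\alpha\le C\eta$, the proof is complete. ∎
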